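# How Many Averages Does Stochastic Water-Filling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic water-filling divides a power budget among $N$ fading channels with unknown gain distributions so as to maximize the expected sum-rate. Of the two learning policies of Gai and Krishnamachari, one keeps a running average for every channel and power level. The other keeps only the mean gain of each channel, and optimizes a surrogate objective. We ask what fraction of the optimal rate can be guaranteed from $k$ averages per channel, chosen freely in advance. We determine both this fraction and its distance from one up to absolute constant factors. For fixed $k$ the fraction has order $(\ln^kN/N)^{1/(3k+1)}$. One well-chosen average thus gives order $(\ln N/N)^{1/4}$, whereas the mean gives only $1/N$. For all $k$ and $N$, the smallest relative loss has order $N\exp(-\sqrt{\ln^2N+4\pi^2k})$. We also determine the effect of a known bound on the SNR. The lower bounds extend to every continuous $k$-parameter description of a fading law, and the matching rules can be run online.

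## I. Introduction

For parallel Gaussian channels with constant gains, the transmitter needs one number per channel, its gain-to-noise ratio, to compute the water-filling allocation. When the gains $X_i$ fade and are not known before transmission, the goal becomes to maximize $\sum_i\mathbb E\ln(1+a_iX_i)$ over the powers $a_i$. The solution then depends on the whole distribution of each gain.

Gai and Krishnamachari [1] gave two online policies for this setting. With $P$ power levels, their CWF1 stores $P$ running averages per channel, namely the empirical rate at each level. Their CWF2 stores only the empirical mean gain, and maximizes $\sum_i\ln(1+a_i\mathbb EX_i)$ in place of the true rate. We study what lies between these designs. Is the mean the right average to keep, and how much does each further average buy? The question also arises when a receiver must describe a fading channel by a few long-term statistics, without knowing the channels that will compete with it for power.

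We first consider a small number $k$ of averages. We present a rule that hedges against the distributions it cannot tell apart, and show that no rule beats it by more than an absolute constant factor (Theorem 1). The resulting exponent of $N$ is $1/(3k+1)$.

We then consider a small relative loss $\varepsilon$. We show that, when the SNR is unrestricted, the number of averages that is necessary and sufficient is

$$
\frac{\ln N\,\ln(1/\varepsilon)}{2\pi^2}+\frac{\ln^2(1/\varepsilon)}{4\pi^2}+O\!\left(\ln\frac N\varepsilon\right)
$$

(Theorem 2). Here no hedging is needed. For suitable averages, one may water-fill on any distributions that reproduce them.

## II. Related Work

Water-filling on mean gains is asymptotically optimal when each channel has high diversity [2]. Yu and Cioffi [3] bound the loss of a simplified allocation through a duality gap, as we also do. These papers analyze particular allocations, and do not optimize the information on which they are based.

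Bandit policies for general non-linear rewards can keep the entire empirical distribution of each variable [4]. Gradient policies for power allocation [5], [6] keep little state, but what they measure depends on the current allocation, and hence on all the other channels. Our lower bounds do not apply to such closed-loop measurements. They concern statistics fixed in advance, like those of CWF1 and CWF2. Trade-offs between welfare and the number of queries are known for matching with ordinal preferences [7], which is a different information model.

Interpolating a concave rate linearly between stored levels is expensive. Relative accuracy $\varepsilon$ on $[l,u]$ can require $\Omega(\varepsilon^{-1/2}\ln(u/l))$ pieces [8]. However, the derivative of a Shannon rate is a Markov function, for which rational interpolation is far better. The closest result to ours is that of Beckermann, Bisch and Luce [9, Cor. 2.4], in the line of work begun by Zolotarev. They recover any Markov function on an interval from $k$ values, with essentially optimal uniform relative error. Applied directly on $[\varepsilon/N,1]$, this gives a rule with about $\pi^{-2}\ln(N/\varepsilon)\ln(1/\varepsilon)$ averages. Theorem 2 lowers this leading term by a factor between two and four, and proves that the new term is optimal over all statistics and all allocation rules. We know of no earlier lower bound for the allocation problem, and no counterpart of Theorem 1.

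Several of our tools are classical. The products in Section V are Newman's [10]. Nodes of tapering density are familiar from the root-exponential approximation of $|x|$ and $x^\alpha$ [11], [12]. Producing indistinguishable inputs by a dimension count or by the Borsuk–Ulam theorem is standard in the theory of widths [13].

## III. Problem Formulation

There are $N\ge2$ channels. The vector of gains is i.i.d. over time slots, with arbitrary dependence across channels. We scale the total power to one and take $X_i\in[0,\rho]$, where $\rho\ge1$. In the normalization of [1], $\rho$ is the total power. The value $\rho=\infty$ means that the gains are bounded but no bound is given. Powers are continuous:

$$
\mathcal F=\Big\{\mathbf a\ge0:\ \sum_ia_i\le1\Big\}.
$$

Discrete levels are discussed in Remark 2.

The rate and the marginal rate of channel $i$ are

$$
f_i(a)=\mathbb E\ln(1+aX_i),\qquad g_i(a)=f_i'(a)=\mathbb E\frac{X_i}{1+aX_i}.
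$$

The function $f_i$ is concave and nondecreasing, with $f_i(0)=0$. The product $ag_i(a)$ is nondecreasing and at most $f_i(a)$. Let $R(\mathbf a)=\sum_if_i(a_i)$, and let $R^*=R(\mathbf a^*)$ be its maximum on $\mathcal F$.

A *$k$-average rule* has two parts:

- locally bounded measurable functions $\varphi_{i,1},\dots,\varphi_{i,k}$ for each channel $i$;
- a map, possibly randomized, from the $Nk$ numbers $\mathbb E\varphi_{i,j}(X_i)$ to an allocation $\mathbf a\in\mathcal F$.

Its *efficiency* is the largest $\kappa$ such that $\mathbb ER(\mathbf a)\ge\kappa R^*$ for all gain distributions. Let $\kappa_k$ be the supremum of the efficiencies of $k$-average rules, and let

$$
k^*(\varepsilon)=\min\{k:\kappa_k\ge1-\varepsilon\}.
$$

A rule sees the limits of its running averages. Section VI-C accounts for finite samples.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

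Our lower bounds use the following laws. Fix distinct positive $t_1,\dots,t_J\ge1/\rho$. For $\sigma\in\mathbb R^J$ write

$$
f_\sigma(a)=\sum_j\sigma_j\ln(1+a/t_j),\qquad g_\sigma(a)=\sum_j\frac{\sigma_j}{a+t_j}.
$$

For $\sigma\ge0$, a channel has *type* $\sigma$ if its gain is $1/t_j$ with probability $\theta\sigma_j$ and is zero otherwise. Its rate is then $\theta f_\sigma$. In each construction we use one sufficiently small $\theta>0$ for all channels. It cancels from the efficiency, so we omit it.

**Lemma 1.** *Fix a $k$-average rule and a channel $i$, and let $J>k$. There is a nonzero $\nu\in\mathbb R^J$ such that two types give the same averages on channel $i$ whenever their difference is a multiple of $\nu$.*

*Proof.* Take a nonzero solution of the $k$ equations $\sum_j\nu_j(\varphi_{i,r}(1/t_j)-\varphi_{i,r}(0))=0$, $1\le r\le k$. ∎

## IV. Water-Filling with Few Averages

### A. Policy Design

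Given $k\ge1$, define $\beta\ge1$ and $Q$ by

$$
Q=\beta^3\ln(e\beta),\qquad Q^k=\min\{\rho,\,N/\beta\}. \tag{1}
$$

There is exactly one solution, by monotonicity in $\beta$.

A few averages cannot locate the powers at which the marginal rates are equal. Algorithm 1 instead equalizes a guaranteed *rate per unit power*. This gives extra power to a channel that may have saturated, in case it has not.

> **Algorithm 1: Hedged water-filling**
>
> 1. Store $v_{ij}=\mathbb E[X_i/(1+b_jX_i)]$, where $b_j=\beta Q^{-j}$ and $1\le j\le k$.
> 2. Set $u_i(p)=\max_j\,v_{ij}\,(b_j/p)\ln(1+p/b_j)$.
> 3. Maximize $\sum_i\int_0^{p_i}u_i(p)\,dp$ subject to $p_i\ge1/N$ and $\sum_ip_i=2$.
> 4. Allocate $a_i=p_i/2$.

### B. Analysis of Efficiency

**Theorem 1.** *For all $N\ge2$, $k\ge1$ and $1\le\rho\le\infty$,*

$$
\frac1{8\beta}\le\kappa_k\le\frac{37}{\beta}.
$$

*Algorithm 1 has efficiency at least $1/(8\beta)$.*

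*Proof.* The first two steps analyze Algorithm 1, and the last two bound an arbitrary rule.

*(1) Two properties of $u_i$.* Let $w=bx/(1+bx)\in[0,1]$. By concavity, $w\ln(1+p/b)\le\ln(1+wp/b)\le\ln(1+px)$. Taking expectations gives

$$
p\,u_i(p)\le f_i(p). \tag{2}
$$

We claim also that

$$
g_i(\beta p)\le3\beta\,u_i(p)\qquad\text{for }1/N\le p\le1/\beta. \tag{3}
$$

Suppose that $y=p/b_j$ lies in $[\beta^{-2},\beta\ln(e\beta)]$ for some $j$. Since $g_i(a)$ is nonincreasing and $ag_i(a)$ is nondecreasing,

$$
g_i(\beta p)\le v_{ij}\max\{1,1/(\beta y)\}.
$$

If $y\le1$, this is at most $\beta v_{ij}$, while $u_i(p)\ge v_{ij}\ln2$. If $y\ge1$, it is at most $v_{ij}$, while

$$
u_i(p)\ge v_{ij}\frac{\ln(1+\beta)}{\beta\ln(e\beta)}\ge\frac{v_{ij}}{2\beta},
$$

because $\ln(1+y)/y$ decreases and $(1+\beta)^2\ge e\beta$. So (3) holds in both cases.

These ranges of $p$ cover $[Q^{-k}/\beta,1/\beta]$. If $Q^k=N/\beta$, the claim follows. Otherwise $b_k=\beta/\rho$, and each remaining $p$ is below $b_k$. Then $g_i(\beta p)\le g_i(0)\le(1+\beta)v_{ik}$ and $u_i(p)\ge v_{ik}\ln2$, which again gives (3).

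*(2) The efficiency of Algorithm 1.* The optimality conditions in line 3 give a $\lambda\ge0$ with $u_i(p_i)\le\lambda$ for all $i$, and with equality when $p_i>1/N$. The $p_i$ exceeding $1/N$ sum to at least one. Hence $\lambda\le\sum_if_i(p_i)$ by (2). Moreover,

$$
f_i(a_i^*)\le f_i(\beta p_i)+3\beta\lambda a_i^*.
$$

This is immediate if $a_i^*\le\beta p_i$. Otherwise $p_i<1/\beta$, and it follows from concavity and (3). Summing over $i$ gives

$$
R^*\le4\beta\sum_if_i(p_i)\le8\beta R(\mathbf a).
$$

*(3) Two indistinguishable types.* Fix any rule. We may assume $\beta\ge2$. Put $W=\beta^2\ln(e\beta)=Q/\beta$, and apply Lemma 1 to one channel with $t_j=Q^{-j}$, $0\le j\le k$. Choose $l$ to maximize $|\nu_l|W^l$, set $\tau=t_l$, and scale $\nu$ so that $\nu_l=\tau$. Then $|\nu_j|\le\tau W^{l-j}$, and

$$
\begin{aligned}
\sum_{j\ne l}|\nu_j|\ln(1+a/t_j)
&\le\sum_{d\ge1}W^{-d}(\tau d\ln Q+a)+\sum_{d\ge1}\beta^{-d}a\\
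&\le\frac{8\tau}{\beta^2}+\frac{3a}{\beta}.
\end{aligned} \tag{4}
$$

The first sum accounts for $j=l+d$ and the second for $j=l-d$. In the last line we used $\ln Q\le4\ln(e\beta)$ and $\sum_ddW^{-d}\le2/W$.

Call the positive part of $\nu$ the *good* type and its negative part the *bad* type. They give the same averages. The good rate is $\tau\ln(1+a/\tau)$ plus a nonnegative term bounded by (4). The bad rate is bounded by (4).

*(4) A random instance.* Each channel has its own $\tau_i\in[\beta/N,1]$. We can therefore choose a set of channels with $\beta\le\sum_i\tau_i\le\beta+1\le3\beta/2$. Give the other channels gain zero. Independently make each chosen channel good with probability $1/\beta$, and bad otherwise.

The allocation is independent of these choices. By (4) and $\tau\ln(1+a/\tau)\le a$, its expected rate is at most

$$
\frac1\beta+\frac8{\beta^2}\cdot\frac{3\beta}2+\frac3\beta=\frac{16}\beta.
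$$

Let $Z$ be the sum of $\tau_i$ over the good channels. Giving each of them power $\tau_i/\max\{Z,1\}$ shows that $R^*\ge\min\{Z,1\}\ln2$. Since $\min\{Z,1\}\ge1-\prod_{i\text{ good}}(1-\tau_i)$,

$$
\mathbb E\min\{Z,1\}\ge1-\prod_i(1-\tau_i/\beta)\ge1-1/e.
$$

The efficiency is thus at most $16/(\beta(1-1/e)\ln2)<37/\beta$. ∎

## V. Water-Filling with Vanishing Loss

For $0<\varepsilon\le1/2$ define

$$
w_\varepsilon(s)=\big[\ln(1/\varepsilon)-(s-\ln N)^+\big]^+,
$$

$$
K(\varepsilon)=\frac1{2\pi^2}\int_0^{\ln\rho}w_\varepsilon(s)\,ds,\qquad
\Lambda(\varepsilon)=\ln\frac{\min\{N,\rho\}}{\varepsilon}.
$$

### A. Policy Design

We again store marginal rates at fixed levels. Near the power $e^{-s}$ we place about $w_\varepsilon(s)/(2\pi^2)$ levels per unit of $s$. The levels thin out below the power $1/N$, where errors cost less.

Call $D:\mathbb R\to[1,\infty)$ a *density* if it is nonincreasing, constant on $(-\infty,0]$, and Lipschitz with constant $1/(2\pi^2)$. Put

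$$
\Psi(s)=\int_0^sD(u)\,du,\qquad s_j=\Psi^{-1}(j-\tfrac12),\qquad D_j=D(s_j).
$$

For finite $\rho$, let $z=1/\rho$ and $m=\lceil4C_0D(0)\rceil$, where $C_0$ is the absolute constant in (6) below. The set $\mathcal B(D,\rho)$ consists of the following levels, chosen to be distinct:

- the *main* levels $e^{-s_j}$, $1\le j\le\lceil\Psi(\ln\rho)\rceil$;
- $m$ *upper* levels in $(2,3)$ and $m$ *lower* levels in $(0,z/2)$;
- the level $0$, and one *dyadic* level in each interval $(2^i,2^{i+1})\subset[z,16]$, $i\in\mathbb Z$.

Thus

$$
|\mathcal B(D,\rho)|\le\Psi(\ln\rho)+C(\ln\rho+D(0)). \tag{5}
$$

Fix an absolute constant $A\ge1$ with $C_1e^{-\pi^2A}\le1/16$, where $C_1$ comes from Lemma 3 below.

> **Algorithm 2: Fitted water-filling**
>
> 1. Set $z_0=\varepsilon/N$, $\rho_0=\min\{\rho,1/z_0\}$ and $D=A+w_\varepsilon/(2\pi^2)$.
> 2. Store $g_i(z_0+b)$ for each $b\in\mathcal B(D,\rho_0)$.
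> 3. For each $i$, choose any law on $[0,\rho_0]$ whose marginal rate satisfies $\tilde g_i(b)=g_i(z_0+b)$ at all these levels.
> 4. Find an optimal allocation $\tilde{\mathbf a}$ for the chosen laws, with $\sum_i\tilde a_i=1$.
> 5. Allocate $a_i=z_0+(1-\varepsilon)\tilde a_i$.

Line 3 is feasible, since the law of $X_i^\circ=X_i/(1+z_0X_i)$ is a solution. Indeed, its rate satisfies $f_i(z_0+a)=f_i(z_0)+f_i^\circ(a)$.

### B. Analysis of Storage

We need three lemmas. Let $h(v)=\ln\coth(|v|/2)$, so that

$$
\frac{|x-y|}{x+y}=e^{-h(\ln x-\ln y)},\qquad\int_{\mathbb R}h=4\sum_{n\text{ odd}}\frac1{n^2}=\frac{\pi^2}2.
$$

**Lemma 2.** *Let $D$ be a density and $J\ge0$ an integer, and let all sums run over $1\le j\le J$. For every real $s$ and every $1\le l\le J$:*

*(a)* $\displaystyle\sum_jh(s-s_j)\ge\frac{\pi^2}2D(s)-C-\int_{u\notin[0,\Psi^{-1}(J)]}h(s-u)D(u)\,du$;

*(b)* $\displaystyle\sum_{j\ne l}h(s_l-s_j)\le\frac{\pi^2}2D_l-\ln D_l+C$;

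*(c) the cell $\Psi^{-1}([j-1,j])$ has length at most one and $\asymp1/D_j$, and $\sum_je^{-|s-s_j|/4}/D_j\le C$.*

*Proof.* Since $D\ge1$ and $D$ is 1-Lipschitz, $D(u)$ and $D(s)$ differ by a factor of at most $1+|u-s|$. This gives the cell lengths in (c). Comparison with an integral gives the rest of (c).

Put $y_0=\Psi(s)$, $H(y)=h(\Psi^{-1}(y)-s)$ and $e_j=H(j-\frac12)-\int_{j-1}^jH$. For $|y-y_0|\le2$, the distance $|\Psi^{-1}(y)-s|$ is within a factor three of $|y-y_0|/D(s)$. On that range, therefore,

$$
H(y)=\ln D(s)-\ln|y-y_0|+O(1).
$$

At most three intervals $[j-1,j]$ meet $(y_0-1,y_0+1)$. For these, $e_j=-\ln|j-\frac12-y_0|+O(1)\ge-C$. If $s=s_l$, they also satisfy $|e_j|\le C$ for $j\ne l$, and $\int_{l-1}^lH=\ln D_l+O(1)$.

On every other interval, $|e_j|$ is at most the variation of $H'$ there. With $u=\Psi^{-1}(y)$ we have $H'(y)=h'(u-s)/D(u)$, where $h'(v)=-1/\sinh v$. These errors thus total at most

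$$
\frac2{D(s)}\int_{1/(3D(s))}^\infty(1+v)\big(h''(v)+|h'(v)|\big)\,dv\le C.
$$

Finally, $\int_{\mathbb R}H=\int_{\mathbb R}h(u-s)D(u)\,du=\frac{\pi^2}2D(s)+O(1)$, because $\int|v|h(v)\,dv<\infty$. Summing over the intervals proves (a). Omitting the $l$-th interval and using $H\ge0$ proves (b). ∎

The next lemma shows that the stored values nearly determine the marginal rate.

**Lemma 3.** *Let $\rho<\infty$. Suppose the marginal rates $g,\tilde g$ of two laws on $[0,\rho]$ agree on $\mathcal B(D,\rho)$. Then for $0<a\le2$,*

$$
|g(a)-\tilde g(a)|\le\eta(a)\,a\,\big(|g'(a)|+|\tilde g'(a)|\big),\qquad\eta(a)=C_1e^{-\pi^2D(\ln(1/a))},
$$

*where $C_1$ is an absolute constant.*

*Proof.* We may assume that $a$ is not a level. Write $D[y]=D(\ln(1/y))$ and $t_j=e^{-s_j}$. We build a rational function $r(t)$ from three groups of factors, and bound the contribution of each to $|r(t)/r(-a)|$ for $t\ge z$.

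*Main levels.* The factors $(t-t_j)/(t+t_j)$ contribute $|B(t)B(a)|$, where $B(y)=\prod_j(y-t_j)/(y+t_j)$. We have $\int_v^\infty h\le C\min\{1,e^{-v}\}$ and $D\le D(0)$. So Lemma 2(a) gives, for $y>0$,

$$
\ln|B(y)|\le-\frac{\pi^2}2D[y]+C+C_0D(0)\big(\min\{1,y\}+\min\{1,z/y\}\big). \tag{6}
$$

*Upper and lower levels.* For an upper level $b$, the factor $1/(t+b)$ contributes

$$
\frac{1-a/b}{1+t/b}\le\exp\Big(-\tfrac14\min\{1,a\}-\tfrac14\min\{1,t\}\Big).
$$

For a lower level $b$, the factor $(t-z)/(t+b)$ contributes

$$
\frac{t-z}{t+b}\cdot\frac{|a-b|}{a+z}\le\exp\Big(-\frac zt-\tfrac12\min\{1,z/a\}\Big).
$$

By the choice of $m$, these factors cancel the last term of (6) at both $y=a$ and $y=t$.

*One further factor.* If $a\ge z$, take two dyadic levels $b,b'\in(a,8a)$ and use $t/((t+b)(t+b'))$. If $a<z$, use $1/t$. In either case the contribution is at most $49at/(a+t)^2$.

Since $D$ is a density,

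$$
e^{\pi^2(D[a]-D[t])/2}\le\max\{1,(a/t)^{1/4}\}\le(a+t)/t.
$$

Multiplying the contributions therefore gives $|r(t)/r(-a)|\le\eta(a)\,a/(a+t)$ for a suitable $C_1$.

Now $\psi(t)=(1-r(t)/r(-a))/(a+t)$ vanishes at infinity and has only simple poles, all at negatives of levels. It is thus a linear combination of the functions $1/(b+t)$, $b\in\mathcal B(D,\rho)$, and

$$
\Big|\frac1{a+t}-\psi(t)\Big|\le\frac{\eta(a)\,a}{(a+t)^2}.
$$

Put $t=1/X$, reading all terms as zero when $X=0$. The two laws give $\psi(1/X)$ the same expectation, and $\mathbb E(a+1/X)^{-2}=|g'(a)|$. The lemma follows. ∎

In the other direction, a perturbation supported on nodes of density $D$ must be visible at the same scale $e^{-\pi^2D}$.

**Lemma 4.** *Let $D$ be a density and suppose $\Psi^{-1}(J)\ge1$. Put $t_j=e^{-s_j}/4$ and $\omega_j=\sqrt{t_j}/D_j$ for $1\le j\le J$. Then, for every $l$,*

$$
f_\omega(t_l)\le C\,t_l^{1/2},\qquad g_\omega(t_l)\asymp t_l^{-1/2}. \tag{7}
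$$

*Moreover, if $\max_j|\nu_j|/\omega_j=1$, then some $l$ satisfies*

$$
|g_\nu(t_l)|\ge c\,e^{-\pi^2D_l}g_\omega(t_l). \tag{8}
$$

*Proof.* The bound on $f_\omega$ follows from $y^{-1/2}\ln(1+y)\le C\min\{y,1/y\}^{1/4}$ and Lemma 2(c). It implies $g_\omega(t_l)\le f_\omega(t_l)/t_l\le Ct_l^{-1/2}$. The cells whose nodes satisfy $|s_j-s_l|\le2$ have total length at least one. By Lemma 2(c), these nodes alone contribute $ct_l^{-1/2}$ to $g_\omega(t_l)$. This proves (7).

Let $B(a)=\prod_j(a-t_j)/(a+t_j)$ and $B_l=\prod_{j\ne l}(t_l-t_j)/(t_l+t_j)$. Partial fractions give

$$
\frac{g_\nu(a)}{B(a)}=\sum_l\frac{2t_l\,g_\nu(t_l)}{B_l\,(a-t_l)}.
$$

As $a\to-t_j$, the left side tends to $-\nu_jB_j/(2t_j)$. We obtain the classical inversion formula for a Cauchy matrix,

$$
\nu_j=\sum_l\frac{4t_jt_l\,g_\nu(t_l)}{B_jB_l\,(t_j+t_l)}.
$$

By Lemma 2(b), $|B_j|\ge cD_je^{-\pi^2D_j/2}$. Put $M=\max_l\sqrt{t_l}\,|g_\nu(t_l)|\,e^{\pi^2D_l}$. Then

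$$
|\nu_j|\le CM\omega_j\sum_l\frac{e^{-|s_j-s_l|/2}\,e^{\pi^2(D_j-D_l)/2}}{D_l}
\le CM\omega_j\sum_l\frac{e^{-|s_j-s_l|/4}}{D_l}\le CM\omega_j.
$$

Hence $M\ge c$, and (8) follows from (7). ∎

**Theorem 2.** *For all $N\ge2$, $1\le\rho\le\infty$ and $0<\varepsilon\le1/2$,*

$$
k^*(\varepsilon)=K(\varepsilon)+O(\Lambda(\varepsilon)).
$$

*The upper bound is attained by Algorithm 2 with parameter $\varepsilon/2$.*

*Proof.* The function $w_\varepsilon$ vanishes beyond $\ln(N/\varepsilon)$, and $\ln\min\{\rho,N/\varepsilon\}\le\Lambda$. Multiplying $\varepsilon$ by an absolute constant therefore changes $K$ by $O(\Lambda)$. Also, $K=O(\Lambda)$ when $\varepsilon$ exceeds an absolute constant. So it suffices to prove two statements:

- Algorithm 2 stores at most $K+C\Lambda$ averages per channel and has efficiency at least $1-2\varepsilon$.
- If $k\le K-\Lambda$, then $\kappa_k\le1-c\varepsilon$.

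The storage bound follows from (5). Steps (1) and (2) prove the efficiency bound, and steps (3) and (4) prove the second statement.

*(1) Each power is nearly correct.* The allocation $\tilde{\mathbf a}$ has a multiplier $\lambda\ge0$ with $\tilde g_i(\tilde a_i)\le\lambda$, and with equality when $\tilde a_i>0$. Fix a channel with $a=\tilde a_i>0$. Write $f,g$ for the rate and marginal rate of $X_i^\circ$, and $\tilde g$ for $\tilde g_i$. By the choice of $A$, Lemma 3 applies with

$$
\eta(a)^2=\delta^2\min\big\{1,\ \varepsilon\max\{1,1/(Na)\}\big\},\qquad\delta\le1/16.
$$

Put $\xi=2\eta(a)\le1/8$. For $p\in[a/2,2a]$ we have $\eta(p)\le\xi$, and so

$$
g((1+2\xi)p)\le g(p)-\xi p|g'(p)|\le\tilde g(p)+\xi p|\tilde g'(p)|\le\tilde g((1-\xi)p). \tag{9}
$$

The first inequality is the expectation of $1/(y+2d)\le1/y-d/y^2$, valid for $y\ge2d\ge0$, with $y=p+1/X_i^\circ$ and $d=\xi p$. The second is Lemma 3, and the third is convexity of $\tilde g$. The same chain holds with $g$ and $\tilde g$ exchanged.

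Let $\gamma=(1+2\xi)/(1-\xi)\le1+4\xi$. Apply (9) at $p=a/(1-\xi)$, and its exchanged form at $p=a/(1+2\xi)$. This gives

$$
g(\gamma a)\le\lambda\le g(a/\gamma). \tag{10}
$$

*(2) The loss is quadratic.* By (10), the concave function $f(p)-\lambda p$ has a maximizer in $[a/\gamma,\gamma a]$. Since $pg(p)$ is nondecreasing, (10) also gives $\lambda/\gamma\le g(a)\le\gamma\lambda$. The tangent bound at $a$ now yields

$$
\max_{p\ge0}\,[f(p)-\lambda p]-[f(a)-\lambda a]\le(\gamma-1)^2\lambda a\le\frac{\varepsilon\lambda}4\Big(a+\frac1N\Big).
$$

If instead $\tilde a_i=0$, the left side is zero, because $g(0)=\tilde g(0)\le\lambda$. Summing over the channels gives

$$
\sum_if_i^\circ(a_i^*)\le\sum_if_i^\circ(\tilde a_i)+\frac{\varepsilon\lambda}2\le(1+\varepsilon)\sum_if_i^\circ(\tilde a_i).
$$

The last inequality uses $f(a)\ge ag(a)\ge\lambda a/2$. By concavity,

$$
R(\mathbf a)\ge\sum_if_i(z_0)+(1-\varepsilon)\sum_if_i^\circ(\tilde a_i)
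\ge\frac{1-\varepsilon}{1+\varepsilon}\sum_if_i(z_0+a_i^*)\ge(1-2\varepsilon)R^*.
$$

*(3) Two indistinguishable types.* Fix a rule with $0\le k\le K-\Lambda$. Put

$$
D=1+\frac{w_\varepsilon}{2\pi^2},\qquad S=\ln\frac{\min\{\rho,N/\varepsilon\}}4,\qquad J=\lfloor\Psi(S)\rfloor.
$$

We have $S\ge2$, since otherwise $K<\Lambda$. Hence $\Psi^{-1}(J)\ge S-1\ge1$, and

$$
J>S-1+K-\frac{\ln4}{2\pi^2}\ln\frac1\varepsilon>k.
$$

The nodes $t_j$ of Lemma 4 lie in $[1/\rho,1/4]$.

For a given channel, take $\nu$ from Lemma 1, scaled so that $\max_j|\nu_j|/\omega_j=1$. Take $l$ from (8), set $\tau=t_l$, and choose the sign of $\nu$ so that $g_\nu(\tau)>0$. The types

$$
\sigma^\pm=(\omega\pm\nu)/g_\omega(\tau)
$$

are nonnegative and give the same averages. Denote their rates by $f^\pm$ and their marginal rates by $g^\pm$. Then $g^\pm(\tau)=1\pm\zeta$, where $ce^{-\pi^2D_l}\le\zeta\le1$. Since $e^{-w_\varepsilon(s_l)}=\varepsilon\max\{1,e^{s_l}/N\}$,

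$$
\zeta^2\tau\ge c\,\varepsilon\max\{\tau,1/N\}. \tag{11}
$$

The average rate $\bar f=(f^++f^-)/2$ satisfies $\bar f'(\tau)=1$, and $\bar f(\tau)\le C\tau$ by (7).

Let $d=\zeta\tau/8$. Because $ag^\pm(a)$ is nondecreasing, we have $g^+\ge(1+\zeta)/(1+\zeta/8)\ge1+\zeta/2$ on $[\tau,\tau+d]$. Likewise $g^-\le(1-\zeta)/(1-\zeta/8)\le1-\zeta/2$ on $[\tau-d,\tau]$. Thus

$$
f^\pm(\tau\pm d)\ge f^\pm(\tau)\pm d+\zeta d/2. \tag{12}
$$

*(4) A random instance.* Select channels $1,2,\dots$ in turn, stopping when $\sum_i\tau_i\ge1/4$ or when $N-1$ have been selected. All sums below run over the selected channels. We have $\sum_i\tau_i\le1/2$, and in either stopping case (11) gives $\sum_i\zeta_i^2\tau_i\ge c\varepsilon$.

Give each selected channel type $\sigma_i^+$ or $\sigma_i^-$, according to independent fair signs $\chi_i$. Put $\tau_0=1-\sum_i\tau_i$. Give channel $N$ the type with weight $1+\tau_0$ at $t=1$, whose rate is $f_0(a)=(1+\tau_0)\ln(1+a)$. All other channels have gain zero.

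The allocation is independent of the signs. At the powers $\tau_i$ and $\tau_0$, the concave functions $\bar f_i$ and $f_0$ all have derivative one. The rule's expected rate is therefore at most

$$
V=f_0(\tau_0)+\sum_i\bar f_i(\tau_i)\le C.
$$

A transmitter that knows the signs can use the powers $\tau_i+\chi_id_i$ and give $\tau_0-Z$ to channel $N$, where $Z=\sum_i\chi_id_i$. This is feasible because $|Z|\le1/16$. Since $|f_0''|\le2$, we have $f_0(\tau_0-Z)\ge f_0(\tau_0)-Z-Z^2$. Together with (12) and $d_i\le\zeta_i/32$, this gives

$$
\mathbb ER^*\ge V+\sum_i\Big(\frac{\zeta_id_i}2-d_i^2\Big)\ge V+\frac1{32}\sum_i\zeta_i^2\tau_i\ge V+c\varepsilon.
$$

The efficiency is at most $V/(V+c\varepsilon)$. Since $V\le C$, the second statement follows. ∎

**Remark 1 (non-linear statistics).** Both converses remain true if every channel is described by the same map $\Phi$ from laws to $\mathbb R^k$, provided $\Phi$ is continuous in the probabilities on each finite support. This covers continuous fitting procedures for $k$-parameter fading models.

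To see this, replace Lemma 1 by the Borsuk–Ulam theorem: for $J>k$, an odd continuous map from the boundary of a centered box in $\mathbb R^J$ to $\mathbb R^k$ has a zero. Fix $\theta$ first, and identify a type with its law.

- For Theorem 1, take $\theta=1/2$, the box $|\nu_j|\le W^{-j}$, and the map $\Phi(\nu_+)-\Phi(\nu_-)$.
- For Theorem 2, take $\theta=1/(2g_\omega(0))$, the box $|\nu_j|\le\omega_j$, and the map $\Phi(\omega+\nu)-\Phi(\omega-\nu)$.

All channels now use the same $\nu$. The rescaling in step (3) of either proof then only renames the common factor $\theta$, and the laws are unchanged. In Theorem 2 that factor becomes $\theta g_\omega(\tau)\le1/2$, so channel $N$ also has a valid law.

**Remark 2 (discrete levels).** Let $\rho<\infty$, and let $\mathcal F$ be any finite subset of $[0,1]^N$, as in [1]. Apply Lemma 3 with the least constant density for which $\eta\le\varepsilon/4$. Since $a|g'(a)|\le g(a)$, the fitted and true rates agree within a factor $(1+\eta)/(1-\eta)$ at every power. Optimizing the fitted rates over $\mathcal F$ then has efficiency at least $1-\varepsilon$. This uses $\pi^{-2}\ln\rho\,\ln(1/\varepsilon)+O(\ln(\rho/\varepsilon))$ averages, however many power levels there are. A bound of this kind also follows from [9]. We do not claim a converse for each fixed $\mathcal F$.

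## VI. Applications

### A. The Mean Gain

Let $\rho=\infty$. For fixed $k$, solving (1) shows that $\kappa_k$ has order $(\ln^kN/N)^{1/(3k+1)}$, with constants depending on $k$.

| Stored per channel | Best efficiency |
|---|---|
| nothing | $1/N$ |
| the mean gain | $1/N$ |
| one average | $\asymp(\ln N/N)^{1/4}$ |
| two averages | $\asymp(\ln^2N/N)^{1/7}$ |
| three averages | $\asymp(\ln^3N/N)^{1/10}$ |

For the first two rows, equal power has efficiency at least $1/N$ by concavity. Conversely, let one uniformly chosen channel have constant gain $\mu$. Let each other channel have gain $x$ with probability $\mu/x$, and zero otherwise. All means equal $\mu$, so a rule based on them earns at most $\mu/N+N\mu\ln(1+x)/x$ on average, while $R^*\ge\ln(1+\mu)$. Now let $x\to\infty$ and then $\mu\to0$.

In the worst case, the statistic kept by CWF2 is therefore worth no more than having no information.

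### B. The Loss as a Function of Storage

**Corollary 1.** *For $\rho=\infty$ and all $N\ge2$ and $k\ge0$,*

$$
1-\kappa_k\asymp N\exp\Big(-\sqrt{\ln^2N+4\pi^2k}\Big).
$$

*Proof.* Here $\Lambda=\ln(N/\varepsilon)$ and $\ln^2N+4\pi^2K=\Lambda^2$. Put $L_k=\sqrt{\ln^2N+4\pi^2k}-\ln N$, which increases with $k$. Theorem 2 gives an absolute $C_2$ such that $|L_{k^*(\varepsilon)}-\ln(1/\varepsilon)|\le C_2$ for all $\varepsilon\le1/2$.

Taking $\ln(1/\varepsilon)=L_k+C_2+1$ gives $k<k^*(\varepsilon)$, and so $1-\kappa_k>e^{-L_k-C_2-1}$. If $L_k-C_2\ge\ln2$, taking $\ln(1/\varepsilon)=L_k-C_2$ gives $1-\kappa_k\le e^{C_2-L_k}$. Otherwise the trivial bound $1-\kappa_k\le1$ suffices. ∎

For two channels the loss has order $e^{-2\pi\sqrt k}$. For $k\ll\ln^2N$ the exponent is $(1+o(1))\,2\pi^2k/\ln N$.

### C. Online Operation

Both algorithms give every channel at least a fixed power $a_{\min}$, equal to $1/(2N)$ or $\varepsilon/N$. Under the feedback model of [1], every gain is then observed in every slot. Consider the policy that uses equal power in the first slot, and afterwards applies the rule to its running averages. Between slots it stores $Nk$ averages and one counter.

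**Corollary 2.** *If the rule has efficiency $\kappa$, the expected total rate of this policy over $n$ slots is at least*

$$
(n-1)\kappa R^*-N\ln(1/a_{\min})\sqrt{2\pi n}.
$$

*Proof.* After $t$ slots, the stored numbers are the exact averages of the empirical laws. Marking empirical quantities with hats, the next allocation satisfies $\hat R(\mathbf a)\ge\kappa\hat R(\mathbf a^*)$. The right side has expectation $\kappa R^*$.

Let $\Delta_i$ be the largest difference between the empirical and true distribution functions of $X_i$. The function $x\mapsto ax/(1+ax)$ is monotone with values in $[0,1]$, so $|\hat g_i(a)-g_i(a)|\le\Delta_i/a$. Integrating from $a_i$ to $1$ gives

$$
\hat R(\mathbf a)-R(\mathbf a)\le\sum_i\big(\hat f_i(1)-f_i(1)\big)+\ln(1/a_{\min})\sum_i\Delta_i.
$$

The first sum has mean zero. Massart's inequality [14], $\mathbb P\{\Delta_i>u\}\le2e^{-2tu^2}$, gives $\mathbb E\Delta_i\le\sqrt{\pi/(2t)}$. Summing over $1\le t<n$ finishes the proof. ∎

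## VII. Conclusion

We have determined how much of the optimal expected sum-rate can be guaranteed when each fading channel is described by $k$ averages. With few averages, a hedged allocation attains the optimal exponent $1/(3k+1)$, together with the optimal logarithmic factor. With many, fitting any consistent law and water-filling on it attains the optimal loss up to a constant factor. In both regimes the right quantities to store are marginal rates at fixed powers, and continuous non-linear statistics do no better in order.

We have not optimized the constant in the error term of Theorem 2, and that term may dominate at moderate accuracy. The exact efficiency for small $k$ and $N$ remains open, as does the corresponding trade-off for the general sub-additive rate functions of [1].

## References

[1] Y. Gai and B. Krishnamachari, "Online learning algorithms for stochastic water-filling," arXiv:1109.2088, 2011.

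[2] J. P. Coon and R. Cepeda, "Power loading in parallel diversity channels based on statistical channel information," arXiv:1003.5097, 2010.

[3] W. Yu and J. M. Cioffi, "Constant-power waterfilling: Performance bound and low-complexity implementation," *IEEE Trans. Commun.*, vol. 54, no. 1, 2006.

[4] W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NIPS*, 2016.

[5] P. Mertikopoulos and E. V. Belmega, "Transmit without regrets: Online optimization in MIMO-OFDM cognitive radio systems," arXiv:1410.2592, 2014.

[6] H. Yu and M. J. Neely, "Dynamic transmit covariance design in MIMO fading systems with unknown channel distributions and inaccurate channel state information," arXiv:1512.08419, 2015.

[7] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas and A. A. Voudouris, "A few queries go a long way: Information-distortion tradeoffs in matching," arXiv:2009.06543, 2020.

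[8] T. L. Magnanti and D. Stratila, "Separable concave optimization approximately equals piecewise-linear optimization," arXiv:1201.3148, 2012.

[9] B. Beckermann, J. Bisch and R. Luce, "On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices," arXiv:2106.05098, 2021.

[10] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[11] N. S. Vyacheslavov, "On the uniform approximation of $|x|$ by rational functions," *Dokl. Akad. Nauk SSSR*, vol. 220, 1975.

[12] H. Stahl, "Best uniform rational approximation of $x^\alpha$ on $[0,1]$," *Acta Math.*, vol. 190, 2003.

[13] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[14] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
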